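\documentclass[authoryear,3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ang}[1]{\left\langle{#1}\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{frontmatter}

\title{One Inequality Shows that Cutting Planes are Exact for Euclidean Max-Sum Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    This paper gives a short proof of the theorem of Bui, Spiers and Loxton on valid tangent planes for quadratic objectives defined by Euclidean distances.
    The original proof uses Schoenberg's embedding theorem, the signature of a distance matrix and a computation in an eigenvector basis.
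    We replace all three by the inequality $\alpha\beta\le(\alpha+\beta)\beta$, integrated over hyperplanes.
    Both parts of the theorem then follow from one comparison of signs.
    The proof relies on no cited result, and we also deduce the exactness of the two associated cutting plane algorithms.
\end{abstract}

\begin{keyword}
    Euclidean distance matrix \sep cutting plane methods \sep directional concavity \sep exact algorithms
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In this paper, we give an elementary explanation of why tangent planes can be used to solve the \emph{Euclidean max-sum problem}, even though its objective is not concave.
Let $v_1,\dots,v_n\in\R^s$ be locations, let $Q=[q_{ik}]$ be the matrix of distances $q_{ik}:=\norm{v_i-v_k}$, and let $P\subset\R^n$ be a polyhedron.
The problem is
\begin{align}
    \tag{EMSP}
    \label{prob:emsp}
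    \max\quad & f(x):=\tfrac12\ang{Qx,x},\\
    \nonumber
    \text{s.t.}\quad & x\in P\cap\{0,1\}^n.
\end{align}
We write $\sigma(x):=\sum_{i=1}^n x_i$ for $x\in\R^n$, and call $\sigma(x)$ the cardinality of $x$ when $x$ is binary.

By a theorem of \citet{schoenberg1937}, the matrix $Q$ is \emph{conditionally negative definite}, meaning that $f(u)\le0$ whenever $\sigma(u)=0$.
Thus $f$ is concave on each hyperplane $\sigma(x)=c$.
\citet{cevallos2015} used this to design approximation algorithms, and \citet{spiers2023} used it to obtain an exact cutting plane method under a cardinality constraint.
\citet{bui2023} then treated an arbitrary polyhedron $P$.
Their main result (Theorem~3 there, and Theorem~\ref{thm:valid} below) gives two conditions under which the tangent plane at one point lies above $f$ at a better point, and it leads to two exact algorithms.
A journal version appeared as \citet{bui2024}; all numbering and comparisons here refer to the 2023 preprint, which is the version we have examined.
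Subsequent work has aimed at stronger cuts, through coordinate partitioning \citep{spiers2025} and local search \citep{buidemarchi2025}.
We know of no proof of the theorem other than the original one.

That proof handles the two conditions by separate lemmas.
One lemma rests on conditional negative definiteness, and so on Schoenberg's theorem.
The other rests on the fact that $Q$ has exactly one positive eigenvalue \citep{bapat1997}.
It is proved by diagonalising $Q$ and combining three relations among the coordinates, and it is applied to an auxiliary vector found by interpolation.
The proof given here has one lemma and treats the two conditions together, with no embedding theorem, eigenvalues or interpolation.

To see the idea, suppose that every location sits at one of two sites, a unit distance apart.
If a vector $u$ has total weights $\alpha$ and $\beta$ at these sites, then $f(u)=\alpha\beta$, $\sigma(u)=\alpha+\beta$, and each entry of $Qu$ is $\alpha$ or $\beta$.
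Hence $f(u)>0$ forces $\sigma(u)$ and all entries of $Qu$ to have the same sign, and this sign property is all that the theorem needs.
The property is certified by the inequality
\begin{equation}
    \label{eq:scalar}
    \alpha\beta\le(\alpha+\beta)\beta,
\end{equation}
both sides of which are linear in the distances.
It therefore passes to arbitrary locations, because the distance between two points is proportional to the measure of the hyperplanes that separate them.

The ingredients are classical.
The last statement is Crofton's formula for a segment; see \citet{deza1997} for such decompositions of metrics.
The resulting inequality, Lemma~\ref{lemma:main}, says that the matrix $[q_{ij}+q_{kj}-q_{ik}]_{i,k}$ of \citet{schoenberg1935} is positive semidefinite, and proving this with hyperplanes is the idea behind the construction of L\'evy's Brownian motion by \citet{chentsov1957}.
Our contribution is the observation that this one inequality gives the whole theorem.

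Section~\ref{subsec:concavity} contains the complete proof of the theorem.
Section~\ref{subsec:algorithms} derives the exactness of the two algorithms, and Section~\ref{sec:conclusion} concludes.

\section{Cutting plane algorithms}
\label{sec:method}

The tangent plane of $f$ at $y$, evaluated at $x$, is $h(x,y):=\ang{Qy,x-y}+f(y)$.
Since $Q$ is symmetric, expanding $f(x-y)$ gives
\begin{equation}
    \label{eq:gap}
    h(x,y)=f(x)-f(x-y).
\end{equation}

\subsection{Directional concavity}
\label{subsec:concavity}

By~\eqref{eq:gap}, we have $h(x,y)\ge f(x)$ exactly when $f(x-y)\le0$.
In the terminology of \citet{bui2023}, $x-y$ must be zero or a \emph{concave direction}.
The following bound allows any single entry of $Q(x-y)$ to certify this.

\begin{lemma}
    \label{lemma:main}
    For every $u\in\R^n$ and every index $j$, we have $f(u)\le\sigma(u)\,(Qu)_j$.
\end{lemma}
\begin{proof}
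    Given a unit vector $\omega\in\R^s$ and $t\in\R$, split the indices $i$ into two groups according to whether $\ang{v_i,\omega}>t$.
    Let $\delta_{ik}$ be $1$ if $i$ and $k$ are in different groups, and $0$ otherwise.
    Let $\alpha$ be the sum of the $u_i$ over the group containing $j$, and $\beta$ the sum over the other group.
    Then
    \begin{equation*}
        \tfrac12\sum_{i,k=1}^n\delta_{ik}u_iu_k=\alpha\beta\le(\alpha+\beta)\beta=\sigma(u)\sum_{k=1}^n\delta_{jk}u_k.
    \end{equation*}
    Integrating over $t\in\R$ replaces each $\delta_{ik}$ by $|\ang{v_i-v_k,\omega}|$.
    By rotational symmetry, averaging over all unit vectors $\omega$ replaces this in turn by $\gamma q_{ik}$, where $\gamma>0$ depends only on $s$.
    Dividing by $\gamma$ gives the claim.
\end{proof}

We can now prove the theorem, with its original hypotheses and conclusion.

\begin{theorem}[{\citealp[Theorem~3]{bui2023}}]
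    \label{thm:valid}
    Let $x,y\in\R^n_+$ satisfy $f(x)\ge f(y)$.
    Each of the following conditions implies $h(x,y)\ge f(x)$:
    \begin{enumerate}
        \item[a.] $\sum_{i=1}^n x_i\le\sum_{i=1}^n y_i$;
        \item[b.] $\ang{Qw,x-y}\le0$ for some $w\in\R^n_+\setminus\{0\}$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    Put $u:=x-y$, and suppose that $h(x,y)<f(x)$, that is, $f(u)>0$.
    By Lemma~\ref{lemma:main}, the numbers $\sigma(u),(Qu)_1,\dots,(Qu)_n$ are all positive or all negative.
    The vector $x+y$ is nonnegative, is nonzero because $x\ne y$, and satisfies
    \begin{equation*}
        \ang{Qu,x+y}=2f(x)-2f(y)\ge0.
    \end{equation*}
    Hence the numbers are all positive.
    Then (a) fails because $\sigma(u)>0$, and (b) fails because $\ang{Qw,u}=\ang{w,Qu}>0$ for every $w\in\R^n_+\setminus\{0\}$.
\end{proof}

A reader who takes conditional negative definiteness as known, as the original proof does, can replace the proof of Lemma~\ref{lemma:main} by one line.
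If $e_j$ is the $j$th coordinate vector, then the entries of $u-\sigma(u)e_j$ sum to zero, and since $q_{jj}=0$,
\begin{equation}
    \label{eq:cnd}
    0\ge f\big(u-\sigma(u)e_j\big)=f(u)-\sigma(u)\,(Qu)_j.
\end{equation}
A shift to the hyperplane $\sigma=0$ also appears in \citet[Lemma~2]{bui2023}, where it is used for part~(a) only.
By~\eqref{eq:cnd}, our proof of Theorem~\ref{thm:valid} applies to every symmetric, conditionally negative definite matrix with zero diagonal, including matrices of squared Euclidean distances.
In neither version do the locations need to be distinct.

\subsection{Exactness of the algorithms}
\label{subsec:algorithms}

For completeness, we show how Theorem~\ref{thm:valid} yields the exactness of the two algorithms of \citet{bui2023}.
Let $\K:=(P\cap\{0,1\}^n)\setminus\{0\}$, which we assume is nonempty, and fix a maximiser $x^*$ of $f$ over $\K$.
As $f(x^*)\ge0=f(0)$, the point $x^*$ solves~\eqref{prob:emsp}.
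Call $y$ \emph{valid} if $h(x^*,y)\ge f(x^*)$.
For a finite nonempty set $A\subset\R^n_+\setminus\{0\}$, the cutting plane model is
\begin{equation}
    \label{prob:ilp}
    \tag{$\text{ILP}_A$}
    \max_{(x,\theta)\in\Gamma_A}\theta,
    \qquad\text{where}\quad
    \Gamma_A:=\{(x,\theta)\in\K\times\R:\ \theta\le h(x,w)\text{ for all }w\in A\}.
\end{equation}
If every point of $A$ is valid, then $(x^*,f(x^*))\in\Gamma_A$.
In both algorithms, $LB$ is the value of a feasible point, and this point is returned on termination.
It is therefore enough to show that they stop with $LB\ge f(x^*)$.

The first algorithm adds a cut at each optimal solution of the model, in the manner of \citet{westerlund1995}.
The next two propositions follow the reasoning of \citet[Propositions~4 and~5]{bui2023}.

\begin{proposition}
    \label{prop:valid}
    If $(y,\theta)$ is optimal for~\eqref{prob:ilp}, then $y$ is valid.
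\end{proposition}
\begin{proof}
    Choose $w\in A$ minimising $h(x^*,w)$.
    Then $(x^*,h(x^*,w))\in\Gamma_A$, so $h(x^*,w)\le\theta\le h(y,w)$.
    This gives $\ang{Qw,x^*-y}\le0$.
    Since $f(x^*)\ge f(y)$, Theorem~\ref{thm:valid}.b applies.
\end{proof}

\begin{algorithm}[H]
    \caption{Repeated~\eqref{prob:ilp} method \citep{bui2023}.}
    \label{algo:repeated}
    Choose $x^0\in\K$ of largest cardinality, and set $A\gets\{x^0\}$, $LB\gets f(x^0)$\;
    \Repeat{$UB\le LB$}{
        Find an optimal solution $(y,\theta)$ of~\eqref{prob:ilp}\;
        $UB\gets\theta$, $LB\gets\max\{LB,f(y)\}$, $A\gets A\cup\{y\}$\;
    }
\end{algorithm}

\begin{proposition}
    Algorithm~\ref{algo:repeated} returns an optimal solution of~\eqref{prob:emsp} after finitely many iterations.
\end{proposition}
\begin{proof}
    The point $x^0$ is valid by Theorem~\ref{thm:valid}.a, and all later points of $A$ are valid by Proposition~\ref{prop:valid}.
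    Hence $UB\ge f(x^*)$ throughout, and $LB\ge f(x^*)$ on termination.
    Since $\K$ is finite, the algorithm cannot keep finding new points.
    If $y$ already lies in $A$, then $UB\le h(y,y)=f(y)\le LB$, and it stops.
\end{proof}

The second algorithm fixes the cardinality at successively smaller values $c$, and solves each restricted model by branch and cut.
Whenever this search meets an integer candidate $(y,\theta)$ with $\theta>f(y)$, it adds $y$ to $A$.
This happens at most once for each $y$, because $h(y,y)=f(y)$.
The search therefore ends, and by its stopping rule the incumbent $\bar x\in\K$ and the enlarged set $A$ satisfy
\begin{equation}
    \label{eq:bc}
    f(\bar x)\ge\max\{\theta:\ (x,\theta)\in\Gamma_A,\ \sigma(x)=c\}.
\end{equation}
We read a maximum over the empty set as $-\infty$.

\begin{algorithm}[H]
    \caption{Forced cardinality method \citep{bui2023}.}
    \label{algo:forced}
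    Choose $x^0\in\K$ of largest cardinality, and set $A\gets\{x^0\}$, $LB\gets f(x^0)$, $c\gets\sigma(x^0)$\;
    \Repeat{$UB\le LB$}{
        Run branch and cut on~\eqref{prob:ilp} with $\sigma(x)=c$, keeping all new cuts in $A$\;
        If this problem is feasible, with solution $\bar x$, set $LB\gets\max\{LB,f(\bar x)\}$\;
        $UB\gets\max\{\theta:\ (x,\theta)\in\Gamma_A,\ \sigma(x)\le c-1\}$\;
        $c\gets c-1$\;
    }
\end{algorithm}

\begin{proposition}
    Algorithm~\ref{algo:forced} returns an optimal solution of~\eqref{prob:emsp} after at most $n$ iterations.
\end{proposition}
\begin{proof}
    An iteration that begins with $c=1$ gives $UB=-\infty$, so there are at most $n$ iterations.
    In an iteration that begins with $c\ge\sigma(x^*)$, every point of $A$ lies in $\K$ and has cardinality at least $\sigma(x^*)$.
    By Theorem~\ref{thm:valid}.a, we then have $(x^*,f(x^*))\in\Gamma_A$.
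    If the iteration with $c=\sigma(x^*)$ takes place, then~\eqref{eq:bc} gives $LB\ge f(x^*)$.
    Otherwise the last iteration begins with $c>\sigma(x^*)$, and it ends with $LB\ge UB\ge f(x^*)$.
\end{proof}

Finally, the hypothesis $f(x)\ge f(y)$ cannot be removed from Theorem~\ref{thm:valid}.
Take the vertices of a regular tetrahedron with unit edges, and let $P=\{x\in\R^4:x_3\le\frac12,\ x_4\le\frac12\}$, so that $x^0=x^*=(1,1,0,0)$.
For $A=\{x^0\}$, the continuous relaxation of~\eqref{prob:ilp} maximises $x_1+x_2+2x_3+2x_4-1$ over $P\cap[0,1]^4$, and its solution is $y=(1,1,\frac12,\frac12)$.
Conditions (a) and (b) both hold for $x^*$ and $y$, yet~\eqref{eq:gap} gives $h(x^*,y)=\frac34<1=f(x^*)$.
Thus the optional cuts from the continuous relaxation proposed in \citet[Algorithm~3]{bui2023} need not be valid, and we have left them out.
Such a cut is valid when $f(y)\le LB$, since the proof of Proposition~\ref{prop:valid} then applies to the relaxation.

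\section{Conclusion and future work}
\label{sec:conclusion}

We have derived both sufficient conditions for valid tangent planes from the scalar inequality~\eqref{eq:scalar}.
The proof shows why the two conditions belong together: for nonnegative $x$ and $y$ with $f(x)\ge f(y)$, the tangent plane at $y$ can underestimate $f(x)$ only if $\sigma(x)>\sigma(y)$ and $Qx$ exceeds $Qy$ in every entry.
The forced cardinality method prevents the first of these events, and solving the model to optimality prevents the second.
Whether the entrywise form of this test is useful for accepting cuts within a single branch and cut tree is a question for computational study.

\end{document}
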